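\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\br}{\bm{r}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
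\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bo}{\bm{0}}

\title{Cubic Local Convergence for NPASA\\ with Well Conditioned Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we raise the order of local convergence of the Nonlinear Polyhedral Active Set Algorithm (NPASA) of Diffenderfer and Hager from two to three by changing its local step. The new step uses first derivatives only and approximately minimizes one function over the polyhedron. Gradient projection does this at a linear rate that does not deteriorate near the solution. We prove that phase one is entered finitely often and that the primal iterates and the error estimator both converge Q-cubically. The data need only have Lipschitz gradients, the solution need not be isolated, and no constraint qualification or strict complementarity is assumed. We also prove that three is the highest order that can be guaranteed by minimizing the objective plus a penalty term with bounded condition number, for any penalty and any preconditioner.
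\end{abstract}

\noindent\textbf{Key words.} nonlinear programming, local convergence, cubic convergence, degeneracy

\noindent\textbf{AMS subject classifications.} 90C30, 65K05

\section{Introduction}
In this paper, we study how fast the two phase method NPASA \cite{DHlocal,DHglobal} can be made to converge on the problem
\begin{equation}\label{nlp}
\min_{\bx\in\R^n}\ f(\bx)\qquad\text{s.t.}\qquad \bh(\bx)=\bo,\quad \br(\bx):=\bA\bx-\bm b\le\bo .
\end{equation}
Here $f:\R^n\to\R$, $\bh:\R^n\to\R^\ell$, $\bA\in\R^{m\times n}$, and $\Omega:=\{\bx:\br(\bx)\le\bo\}$. NPASA reduces \eqref{nlp} to minimizations over polyhedra that require only first derivatives. The main theorem of Diffenderfer and Hager \cite[Theorem~5.1]{DHlocal} states that the method eventually stays in phase two, where the primal error and an error estimator $E_1$ converge Q-quadratically. It assumes $\mathcal C^2$ data. At every limit point it also assumes linearly independent active gradients, together with either strong second-order sufficiency, or second-order sufficiency and strict complementarity.

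We keep phase one and the branching test of phase two, and replace the local step. Our main result, Theorem~\ref{thm:main}, improves their theorem in three ways.
\begin{enumerate}
\item The primal error and $E_1$ converge Q-\emph{cubically}, with one nonlinear minimization per iteration.
\item That minimization is inexact and its cost is bounded. After the last visit to phase one, accuracy $\varepsilon$ is reached with $O(\ln(1/\varepsilon))$ gradient evaluations and projections in total.
\item The hypotheses are Lipschitz gradients, an error bound, and a local minimality inequality, at one primal-dual limit point. They follow from second-order sufficiency alone, and they permit nonisolated solutions.
\end{enumerate}
Theorem~\ref{thm:sharp} shows that the exponent three cannot be raised with well conditioned penalty subproblems. It also shows that two is the limit when the linearized equality constraints are imposed, as in the original local step. As in \cite{DHlocal}, orders are counted per subproblem and not per function evaluation.

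The original local step is related to the quadratically convergent linearly constrained Lagrangian methods \cite{FSa,Rob}. Stabilized sequential quadratic programming is quadratically convergent under second-order sufficiency alone \cite{FS10}. Wu, Wang, and Hu \cite{WWH} recently made its primal iterates Q-quadratic by correcting the multipliers. The LP-Newton method \cite{FFH} is quadratic at nonisolated solutions under an error bound and further conditions. These Newton-type methods use second derivatives.

The closest results concern the method of multipliers, which reduces the error by a factor $O(1/p)$ when the penalty is $p$. This is classical \cite{Ber}. It holds under second-order sufficiency alone \cite{FS12}, and there are extensions to Lipschitz gradients at isolated solutions \cite{IKS} and to problems with a locally convex augmented Lagrangian \cite{Roc}. Any order can therefore be obtained by increasing $p$ quickly, if the difficulty of the subproblems is ignored. Our contribution is to determine how fast $p$ may grow while the subproblems remain uniformly easy, and to prove convergence at that rate under the hypotheses above. The preconditioner that we use goes back to Luenberger \cite{Lue} and Hager \cite{Hag}. The use of an error bound to obtain a linear rate for gradient projection follows Luo and Tseng \cite{LT}.

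Section~\ref{sec:est} gives the error estimator and the assumptions, and Section~\ref{sec:alg} gives the algorithm. Phase two is analyzed in Section~\ref{sec:two}. The main theorem is proved in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:sharp}.

\subsection{Notation}
Vectors and matrices are set in boldface, gradients are rows, and $\|\cdot\|$ is the Euclidean norm. The active set is $\cA(\bx):=\{i:r_i(\bx)=0\}$. The letter $c$ stands for a positive constant whose value may change from one use to the next. The Lagrangian and the augmented Lagrangian are
\[
\cL(\bx,\bl,\bmu):=f(\bx)+\bl\T\bh(\bx)+\bmu\T\br(\bx),\qquad
\cL_q(\bx,\bl):=f(\bx)+\bl\T\bh(\bx)+q\|\bh(\bx)\|^2 .
\]
In particular, $\cL_0=f+\bl\T\bh$. Their derivatives are always taken with respect to $\bx$. Throughout, $\nabla f$ and $\nabla\bh$ are locally Lipschitz on an open set containing $\Omega$. We abbreviate three standard assumptions as follows.
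\begin{description}
\item[(LICQ)] The rows of $\nabla\bh(\bx^*)$ and $\bA_{\cA(\bx^*)}$ are linearly independent.
\item[(MFCQ)] The point $\bx^*$ is feasible, and the conditions $\bl\T\nabla\bh(\bx^*)+\bmu\T\bA=\bo$, $\bmu\ge\bo$, $\bmu\T\br(\bx^*)=0$ imply $(\bl,\bmu)=\bo$.
\item[(SOSC)] The triple $(\bx^*,\bl^*,\bmu^*)$ is a KKT point, $f,\bh\in\mathcal C^2$ near $\bx^*$, and $\bw\T\nabla^2\cL_0(\bx^*,\bl^*)\bw>0$ for every critical direction $\bw\ne\bo$. Here $\bw$ is critical if $\nabla f(\bx^*)\bw=0$, $\nabla\bh(\bx^*)\bw=\bo$, and $\bA_{\cA(\bx^*)}\bw\le\bo$.
\end{description}

\section{Error Estimators and Regularity Assumptions}\label{sec:est}
For $\bx\in\Omega$ and $\bmu\ge\bo$, the estimators of \cite{DHlocal} are
\begin{align*}
E_{m,1}(\bx,\bl,\bmu)&:=\|\nabla\cL(\bx,\bl,\bmu)\|^2+\|\min\{-\br(\bx),\bmu\}\|^2,\\
E_1(\bx,\bl,\bmu)&:=\big(E_{m,1}(\bx,\bl,\bmu)+\|\bh(\bx)\|^2\big)^{1/2},
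\end{align*}
where the minimum is componentwise. Let $\cK$ be the set of pairs $(\hat\bx,\hat\bl)$ that form a KKT point with some $\hat\bmu$. Equivalently, $\hat\bx\in\Omega$, $\bh(\hat\bx)=\bo$, and
\begin{equation}\label{vi}
\nabla\cL_0(\hat\bx,\hat\bl)(\bw-\hat\bx)\ge0\qquad\text{for all }\bw\in\Omega .
\end{equation}
Thus $\cK$ is closed.

\begin{definition}
Let $(\bx^*,\bl^*)\in\cK$. The \emph{error bound} (\textbf{EB}) and the \emph{local minimality} condition (\textbf{LM}) hold at this pair if there are a constant $C$ and neighborhoods $\mathcal X$ of $\bx^*$ and $\mathcal Y$ of $\bl^*$ such that, for every $\bx\in\mathcal X\cap\Omega$,
\begin{align}
\operatorname{dist}\big((\bx,\bl),\cK\big)&\le C\,E_1(\bx,\bl,\bmu)&&\text{for all }\bl\in\mathcal Y,\ \bmu\ge\bo,\tag{\textbf{EB}}\\
\cL_0(\bx,\hat\bl)&\ge f(\hat\bx)-C\|\bh(\bx)\|\,\|\bx-\hat\bx\|&&\text{for all }(\hat\bx,\hat\bl)\in\cK\cap(\mathcal X\times\mathcal Y).\tag{\textbf{LM}}
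\end{align}
\end{definition}

For feasible $\bx$, (\textbf{LM}) says that $f(\bx)\ge f(\hat\bx)$. Hence all pairs in $\cK\cap(\mathcal X\times\mathcal Y)$ have the same objective value $f^*:=f(\bx^*)$. The next lemma is proved in Appendix~\ref{app}. Part (a) is essentially known \cite{FS12,HG}.

\begin{lemma}\label{lem:suff}
Let $(\bx^*,\bl^*)\in\cK$.
\begin{enumerate}
\item[(a)] \emph{(\textbf{SOSC})} implies \emph{(\textbf{EB})} and \emph{(\textbf{LM})}.
\item[(b)] Suppose that $\bx^*$ is a local minimizer satisfying \emph{(\textbf{LICQ})}, and that all pairs in $\cK$ near $(\bx^*,\bl^*)$ have objective value $f(\bx^*)$. Then \emph{(\textbf{LM})} holds.
\end{enumerate}
\end{lemma}

The two conditions are strictly weaker than (\textbf{SOSC}).

\begin{example}
Let $\Omega=[-2,2]^2\times[0,1]$ and
\[
h_1=x_1^2+x_2^2-1,\qquad h_2=x_3h_1,\qquad f=x_3^2+x_1|x_1|h_1 .
\]
Take $\bx^*=(0,1,0)$ and $\bl^*=\bo$. With $a:=x_1|x_1|+\lambda_1+\lambda_2x_3$ we have $\cL_0=x_3^2+ah_1$ and $\nabla\cL_0=2(ax_1,ax_2,x_3)+O(|h_1|)$. Near $(\bx^*,\bl^*)$ this gives $|h_1|+|a|+x_3\le cE_1$, and $\cK$ is described there by $h_1=a=x_3=0$. So (\textbf{EB}) holds. For $\bl=\hat\bl$ we have $|a|\le c\|\bx-\hat\bx\|$, which gives (\textbf{LM}). However, the solutions form a circle along which the multiplier set varies. Both (\textbf{MFCQ}) and strict complementarity fail, and $f$ is not $\mathcal C^2$ near $\bx^*$.
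\end{example}

\section{NPASA with a Cubic Local Step}\label{sec:alg}
We first describe the Cubic Local Step (CLS). It receives a triple $(\bx,\bl,\bmu)$ with error $e=E_1(\bx,\bl,\bmu)$ and chooses a penalty $p$ that is eventually proportional to $e^{-2}$. The following objects are fixed for the whole call:
\begin{equation}\label{objects}
\bJ:=\nabla\bh(\bx),\qquad \bQ:=\bm I+p\bJ\T\bJ,\qquad
\Psi(\bz):=\cL_p(\bz,\bl),\qquad \bpi(\bz):=\bl+2p\bh(\bz).
\end{equation}
We write $\|\bv\|_Q^2:=\bv\T\bQ\bv$. The function $\Psi$ is minimized over $\Omega$ by gradient projection in this norm. A \emph{trial step} from $\bz\in\Omega$ with parameter $\beta\ge1$ computes
\begin{equation}\label{trial}
\bz':=\arg\min_{\bw\in\Omega}\big\{\nabla\Psi(\bz)(\bw-\bz)+\beta\|\bw-\bz\|_Q^2\big\},\qquad
\bnu:=\bpi(\bz)+2\beta p\bJ(\bz'-\bz),
\end{equation}
together with a multiplier $\bet$ for the constraint $\br(\bw)\le\bo$. Thus
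\begin{equation}\label{trialkkt}
\nabla\Psi(\bz)+2\beta(\bz'-\bz)\T\bQ+\bet\T\bA=\bo,\qquad \bet\ge\bo,\qquad \bet\T\br(\bz')=0 .
\end{equation}

\begin{algo}[CLS -- Cubic Local Step]\label{alg:cls}
The inputs are $(\bx,\bl,\bmu)$, with $\bx\in\Omega$, $\bmu\ge\bo$ and $e:=E_1(\bx,\bl,\bmu)>0$, and the phase one penalty $q\ge1$.
\begin{enumerate}
\item If $e\ge1$, return the input. Otherwise set
\[
K:=\min\{q,e^{-1/5}\},\qquad \Delta:=Ke,\qquad p:=\Delta^{-2},\qquad \beta\gets1 .
\]
\item \emph{Constraint step.} Set $\bz\gets\bz_0:=\arg\min_{\bw\in\Omega}\{\|\bw-\bx\|^2+p\|\bh(\bx)+\bJ(\bw-\bx)\|^2\}$.
\item \emph{Penalty step.} Repeat (a)--(c) at most $K\ln(1/e)$ times. If step 4 is not reached, return the input.
\begin{enumerate}
\item[(a)] Compute $(\bz',\bnu,\bet)$ from \eqref{trial} and \eqref{trialkkt}.
\item[(b)] If $\Psi(\bz')>\Psi(\bz)-\|\bz'-\bz\|_Q^2$, \emph{reject} the trial: set $\beta\gets2\beta$ and skip (c).
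\item[(c)] \emph{Accept} the trial: set $\bz\gets\bz'$, and go to step 4 if
\begin{equation}\label{exit}
E_1(\bz,\bnu,\bet)\le K^2\Delta^3\qquad\text{and}\qquad\|\bz-\bx\|+\|\bnu-\bl\|\le K\Delta .
\end{equation}
\end{enumerate}
\item \emph{Multiplier step.} Let $(\bl',\bmu')$ solve the convex quadratic program
\begin{equation}\label{mult}
\min\ \|\nabla\cL(\bz,\bl',\bmu')\|^2\quad\text{s.t.}\quad
\|\bl'-\bnu\|_\infty\le e,\quad \bmu'\ge\bo,\quad \mu_i'=0\ \text{ if } r_i(\bz)<-e .
\end{equation}
Return whichever of $(\bz,\bnu,\bet)$ and $(\bz,\bl',\bmu')$ has the smaller value of $E_1$.
\end{enumerate}
\end{algo}

Step 2 is the subproblem of the constraint step in \cite{DHlocal}. It and all the trial steps are Euclidean projections onto the single polyhedron
\[
\{(\bw,\by):\bw\in\Omega,\ \by=\sqrt p\,(\bh(\bx)+\bJ(\bw-\bx))\}.
\]
The projection routine \cite{HZ} used by NPASA therefore applies to all of them. The factor $K$ takes the place of unknown problem constants. It is bounded by $q$, which grows only when phase two fails.

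\begin{algo}[NPASA with CLS]\label{alg:npasa}
The inputs are $(\bx_0,\bl_0,\bmu_0)$ and scalars $\theta\in(0,1)$, $\phi>1$, $\bar\lambda>0$, $q\ge1$. Write $e_k:=E_1(\bx_k,\bl_k,\bmu_k)$ for $k\ge1$, and stop if $e_k=0$. Begin in phase one with $k=0$.
\begin{description}
\item[Phase one.] Multiply $q$ by a factor of at least $\phi$. Let $\bar\bl$ be the projection of $\bl_k$ onto $[-\bar\lambda,\bar\lambda]^\ell$. By minimizing $\cL_q(\cdot,\bar\bl)$ over $\Omega$, find $\bx_{k+1}\in\Omega$ and $\bmu_{k+1}\ge\bo$ such that
\[
E_{m,1}(\bx_{k+1},\bl_{k+1},\bmu_{k+1})\le1/q,\qquad\text{where }\bl_{k+1}:=\bar\bl+2q\bh(\bx_{k+1}).
\]
Increase $k$ by one and go to phase two.
\item[Phase two.] Apply CLS to $(\bx_k,\bl_k,\bmu_k)$ and $q$. If the output has $E_1>\theta e_k$, go to phase one. Otherwise take the output as $(\bx_{k+1},\bl_{k+1},\bmu_{k+1})$, increase $k$ by one, and repeat phase two.
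\end{description}
\end{algo}

Phase one of \cite{DHlocal} is a special case. Its exact global step has $E_{m,1}=0$, so it branches to phase two after one step.

\begin{remark}
The original local step computes its equality multiplier by minimizing $\|\nabla\cL(\bz,\bnu,\bet)\|^2-\bet\T\br(\bz)+\gamma\|(\bnu,\bet)\|^2$ over $\bnu$ and $\bet\ge\bo$, with a fixed $\gamma>0$. This estimate is biased. For $f=x+x^2$, $h=x$, and $\Omega=[-1,1]$, the minimum value at $z=x^*=0$ is at most $\gamma/(1+\gamma)$. Hence $|\nu|<1$, whereas $\lambda^*=-1$. By continuity, such estimates cannot drive $E_1$ to zero. We therefore read \cite[Theorem~5.1]{DHlocal} with this bias removed. No result of \cite{DHlocal,DHglobal} is used in our proofs.
\end{remark}

\section{Convergence Analysis for Phase Two}\label{sec:two}
In this section, $(\bx^*,\bl^*)\in\cK$ satisfies (\textbf{EB}) and (\textbf{LM}). We consider one call to CLS whose input satisfies
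\begin{equation}\label{input}
\|(\bx,\bl)-(\bx^*,\bl^*)\|\le\varepsilon_0,\qquad 0<e\le\varepsilon_0 .
\end{equation}
The number $\varepsilon_0\le1/3$ will be reduced finitely many times. All constants in this section are independent of the input and of $q$ and $K$. Since $1\le K\le e^{-1/5}$,
\begin{equation}\label{scales}
e\le\Delta\le e^{4/5},\qquad K\Delta\le e^{3/5}\le1,\qquad K^2\Delta^3=K^5e^3\le e^2 .
\end{equation}
Let $(\tilde\bx,\tilde\bl)$ be a point of $\cK$ nearest to $(\bx,\bl)$. For small $\varepsilon_0$ it lies in $\mathcal X\times\mathcal Y$, and (\textbf{EB}) gives
\begin{equation}\label{near}
\|\bx-\tilde\bx\|+\|\bl-\tilde\bl\|\le ce .
\end{equation}
The analysis takes place in the convex sets $\cR_t:=\{\bz\in\Omega:\|\bz-\tilde\bx\|_Q\le t\}$. For small $\varepsilon_0$, the set $\cR_\Delta$ lies in $\mathcal X$ and in a fixed ball about $\bx^*$ on which the gradients are Lipschitz.

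\subsection{Analysis of the Constraint Step}
The input $\bx$ may be far from $\tilde\bx$ in the norm $\|\cdot\|_Q$. One constraint step brings it close.

\begin{lemma}\label{lem:start}
We have $\|\bz_0-\tilde\bx\|_Q\le ce$.
\end{lemma}

\begin{proof}
Define the affine map $\bm N(\bw):=\big(\bw-\bx,\ \sqrt p\,(\bh(\bx)+\bJ(\bw-\bx))\big)$. The point $\bz_0$ minimizes $\|\bm N\|$ over $\Omega$. Since $\bh(\tilde\bx)=\bo$, \eqref{near} gives $\|\bh(\bx)+\bJ(\tilde\bx-\bx)\|\le ce^2$. As $\sqrt p\le1/e$, we obtain $\|\bm N(\tilde\bx)\|\le ce$. Hence
\[
\|\bz_0-\tilde\bx\|_Q=\|\bm N(\bz_0)-\bm N(\tilde\bx)\|\le2\|\bm N(\tilde\bx)\|\le ce.\qedhere
\]
\end{proof}

\subsection{Analysis of the Penalty Step}
Note that $\nabla\Psi(\bz)=\nabla\cL_0(\bz,\bpi(\bz))$ and $\bpi(\tilde\bx)=\bl$. Expanding the square in $\Psi$ shows that, for all $\bz$, $\bw$, and $\bm\zeta\in\R^\ell$,
\begin{equation}\label{ident}
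\Psi(\bw)-\Psi(\bz)=\cL_0(\bw,\bm\zeta)-\cL_0(\bz,\bm\zeta)
+(\bpi(\bz)-\bm\zeta)\T(\bh(\bw)-\bh(\bz))+p\|\bh(\bw)-\bh(\bz)\|^2 .
\end{equation}
We first bound the curvature of $\Psi$ on $\cR_\Delta$ independently of $p$. This bound is the reason for the choice $p=\Delta^{-2}$.

\begin{lemma}\label{lem:smooth}
There are constants $c$ and $\Lambda$ such that, for $\bz,\bw\in\cR_\Delta$ and $\bv\in\R^n$,
\begin{gather}
\|\nabla\bh(\bz)-\bJ\|\le c\Delta,\qquad\|\nabla\bh(\bz)\bv\|\le c\Delta\|\bv\|_Q,\label{jac}\\
\|\bh(\bw)-\bh(\bz)\|\le c\Delta\|\bw-\bz\|_Q,\qquad\|\bpi(\bw)-\bpi(\bz)\|\le c\|\bw-\bz\|_Q/\Delta,\label{hlip}\\
|\Psi(\bw)-\Psi(\bz)-\nabla\Psi(\bz)(\bw-\bz)|\le\Lambda\|\bw-\bz\|_Q^2 .\label{descent}
\end{gather}
Moreover, $\|\bpi(\bz)\|\le c$.
\end{lemma}

\begin{proof}
By \eqref{near}, $\|\bz-\bx\|\le c\Delta$, which gives the first bound in \eqref{jac}. The second follows because $\|\bJ\bv\|\le\Delta\|\bv\|_Q$. Integration along the segment from $\bz$ to $\bw$ gives \eqref{hlip}. Taking $\bw=\tilde\bx$ there bounds $\bpi(\bz)$.

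Now use \eqref{ident} with $\bm\zeta=\bpi(\bz)$. The first-order Taylor remainder of $\cL_0(\cdot,\bpi(\bz))$ is at most $c\|\bw-\bz\|^2$ in absolute value. The last term of \eqref{ident} is at most $c\|\bw-\bz\|_Q^2$ by \eqref{hlip}. This proves \eqref{descent}.
\end{proof}

\begin{lemma}\label{lem:trial}
Let $\bz\in\cR_\Delta$ and $\beta\ge1$. The trial point satisfies
\[
\|\bz'-\tilde\bx\|_Q\le c\,(\|\bz-\tilde\bx\|_Q+e).
\]
If $\bz'\in\cR_\Delta$ and $2\beta\ge\Lambda+1$, then the trial is accepted.
\end{lemma}

\begin{proof}
Set
\[
\bm\xi:=\nabla\Psi(\bz)-\nabla\cL_0(\tilde\bx,\tilde\bl)
=\nabla\cL_0(\bz,\bl)-\nabla\cL_0(\tilde\bx,\tilde\bl)+(\bpi(\bz)-\bpi(\tilde\bx))\T\nabla\bh(\bz).
\]
By \eqref{near}, \eqref{jac}, and \eqref{hlip}, $|\bm\xi\bv|\le c(\|\bz-\tilde\bx\|_Q+e)\|\bv\|_Q$ for every $\bv$. The optimality of $\bz'$ means that
\begin{equation}\label{trialvi}
\big(\nabla\Psi(\bz)+2\beta(\bz'-\bz)\T\bQ\big)(\bw-\bz')\ge0\qquad\text{for all }\bw\in\Omega .
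\end{equation}
Take $\bw=\tilde\bx$ and use \eqref{vi} at $(\tilde\bx,\tilde\bl)$. This yields $2\beta(\bz'-\bz)\T\bQ(\bz'-\tilde\bx)\le\bm\xi(\tilde\bx-\bz')$. Therefore
\[
\|\bz'-\tilde\bx\|_Q^2\le\|\bz-\tilde\bx\|_Q\|\bz'-\tilde\bx\|_Q+\tfrac12|\bm\xi(\tilde\bx-\bz')|,
\]
and the first claim follows. Taking $\bw=\bz$ in \eqref{trialvi} gives $\nabla\Psi(\bz)(\bz'-\bz)\le-2\beta\|\bz'-\bz\|_Q^2$. Together with \eqref{descent}, this gives the second claim.
\end{proof}

The function $\Psi$ need not be convex on $\cR_\Delta$, and it need not have a stationary point there. The next lemma shows that the length of a step still controls both the error and the remaining decrease of $\Psi$, down to the level $\Delta^3$.

\begin{lemma}\label{lem:key}
There are constants $\tau\in(0,1]$, $c$, and $c_1$ with the following property. Consider a trial step with $1\le\beta\le\Lambda+1$ and $\bz,\bz'\in\cR_{\tau\Delta}$, and let $\delta:=\|\bz'-\bz\|_Q$. Then
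\begin{align}
E_1(\bz',\bnu,\bet)&\le c\,(\delta+\Delta^3),\label{key1}\\
\|\bnu-\bl\|&\le c\,(\Delta+\delta/\Delta),\label{key2}\\
\Psi(\bz')-\Psi(\bw)&\le c_1\big(\delta^2+\Delta^6+\Delta^3\|\bw-\bz'\|\big)\qquad\text{for all }\bw\in\cR_\Delta.\label{key3}
\end{align}
\end{lemma}

\begin{proof}
Write $a:=\|\bh(\bz')\|$ and $\omega:=\delta+a$. The definition of $\bnu$ and \eqref{hlip} give
\begin{equation}\label{nupi}
\|\bnu-\bpi(\bz)\|+\|\bnu-\bpi(\bz')\|\le c\delta/\Delta .
\end{equation}
Since $\delta\le2\tau\Delta$ and $\|\bpi(\bz)-\bl\|\le c\tau$, we have $\|\bnu-\bl\|\le c\tau$. Fix $\tau$ and reduce $\varepsilon_0$ so that $(\bz',\bnu)$ lies in $\mathcal X\times\mathcal Y$, and so does a point $(\hat\bx,\hat\bl)$ of $\cK$ nearest to it.

By \eqref{trialkkt},
\[
\nabla\cL(\bz',\bnu,\bet)=\nabla\cL_0(\bz',\bpi(\bz))-\nabla\cL_0(\bz,\bpi(\bz))
+(\bnu-\bpi(\bz))\T(\nabla\bh(\bz')-\bJ)-2\beta(\bz'-\bz)\T .
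\]
This vector has norm at most $c\delta$, by \eqref{jac} and \eqref{nupi}. Also $\min\{-\br(\bz'),\bet\}=\bo$. With (\textbf{EB}) we conclude that
\begin{equation}\label{hat}
E_1(\bz',\bnu,\bet)\le c\omega,\qquad\|\bz'-\hat\bx\|+\|\bnu-\hat\bl\|\le c\omega .
\end{equation}

We next bound $a$. Since $\bet\T\bA(\hat\bx-\bz')=\bet\T\br(\hat\bx)\le0$,
\[
\nabla\cL_0(\bz',\bnu)(\hat\bx-\bz')\ge\nabla\cL(\bz',\bnu,\bet)(\hat\bx-\bz')\ge-c\omega^2 .
\]
Expand $\cL_0(\hat\bx,\bnu)=f^*$ about $\bz'$ to obtain
\begin{equation}\label{upper}
\cL_0(\bz',\bnu)\le f^*+c\omega^2 .
\end{equation}
On the other hand, (\textbf{LM}) at $(\tilde\bx,\tilde\bl)$ and \eqref{near} give $\cL_0(\bz',\bl)\ge f^*-c\Delta a$. Subtracting, we find that
\[
(\bnu-\bl)\T\bh(\bz')\le c(\omega^2+\Delta a).
\]
By \eqref{nupi} and $\bpi(\bz')-\bl=2p\bh(\bz')$, the left side is at least $2a^2/\Delta^2-c\delta a/\Delta$. Thus
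\[
2(a/\Delta)^2\le c\big(\delta^2+a^2+(\Delta^2+\delta)(a/\Delta)\big).
\]
For small $\varepsilon_0$ we have $ca^2\le(a/\Delta)^2$. Solving the remaining quadratic inequality for $a/\Delta$ gives
\begin{equation}\label{abound}
a\le c(\Delta\delta+\Delta^3),\qquad\text{and hence}\qquad\omega\le c(\delta+\Delta^3).
\end{equation}
Now \eqref{key1} follows from \eqref{hat}, and \eqref{key2} follows from $\|\bnu-\bl\|\le2pa+c\delta/\Delta$.

To prove \eqref{key3}, let $s:=\|\bh(\bw)-\bh(\bz')\|$ and $t:=\|\bw-\hat\bx\|$. From (\textbf{LM}) at $(\hat\bx,\hat\bl)$ and from \eqref{nupi}--\eqref{upper},
\[
\cL_0(\bw,\hat\bl)\ge f^*-C(a+s)t,\qquad
\cL_0(\bz',\hat\bl)\le f^*+c\omega^2,\qquad
\|\bpi(\bz')-\hat\bl\|\le c\omega/\Delta .
\]
Insert these bounds in \eqref{ident}, with $\bz'$ in place of $\bz$ and $\bm\zeta=\hat\bl$, and then maximize over $s$:
\[
\Psi(\bz')-\Psi(\bw)\le c\omega^2+Cat+c(t+\omega/\Delta)s-s^2/\Delta^2\le c\,(\omega^2+at+\Delta^2t^2).
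\]
By \eqref{abound}, $at\le c(\delta^2+\Delta^2t^2+\Delta^3t)$. Also $t\le\|\bw-\bz'\|+c\omega\le c\Delta$. Therefore
\[
\Delta^2t^2\le c\Delta^3t\le c\,(\Delta^3\|\bw-\bz'\|+\Delta^6+\omega^2).
\]
Since $\omega^2\le c(\delta^2+\Delta^6)$, this proves \eqref{key3}.
\end{proof}

We can now show that the inner iteration converges linearly, with a ratio independent of the penalty, until it reaches cubic accuracy.

\begin{theorem}\label{thm:inner}
There are constants $\varepsilon_0$, $\bar K$, and $c$ such that, if \eqref{input} holds and $K\ge\bar K$, then CLS reaches step 4 after at most $c\ln(1/e)$ trial steps.
\end{theorem}

\begin{proof}
We first ignore the limit on the number of trials. Let $\bz_1,\bz_2,\dots$ be the accepted points and let $\delta_j:=\|\bz_{j+1}-\bz_j\|_Q$. By Lemmas~\ref{lem:start} and~\ref{lem:trial}, there is a constant $c_0$ with the following property. We have $\bz_0\in\cR_{c_0e}$, and if $K\ge c_0$, then every trial point computed from $\bz_0$ is within $c_0e$ of $\bz_0$ in the norm $\|\cdot\|_Q$. Define
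\[
\rho:=\Big(\frac{4c_1}{1+4c_1}\Big)^{1/2},\qquad c_2:=c_0\sqrt{1+4c_1},\qquad R:=c_0+\frac{c_2}{1-\rho}.
\]
These numbers do not depend on $K$. Choose $\bar K\ge\max\{1,c_0,2c_1\}$ so large that two further properties hold for $K\ge\bar K$.
\begin{enumerate}
\item[(i)] The set $\cR_{Re}$ and every trial point computed from it lie in $\cR_{\tau\Delta}$. This is possible by Lemma~\ref{lem:trial}, because $\Delta=Ke$.
\item[(ii)] An accepted step to which Lemma~\ref{lem:key} applies passes the test \eqref{exit} if $\delta\le K\Delta^3$. Indeed, \eqref{key1} bounds $E_1$ by $c(K+1)\Delta^3$, while \eqref{key2} and \eqref{scales} give $\|\bz'-\bx\|+\|\bnu-\bl\|\le c(\Delta+K\Delta^2)\le2c\Delta$.
\end{enumerate}

We show by induction that every point from which a trial is computed lies in $\cR_{Re}$. This is true of $\bz_0$. Suppose that it is true of $\bz_0,\dots,\bz_N$. By (i) and Lemma~\ref{lem:trial}, a trial from one of these points can be rejected only if $2\beta<\Lambda+1$. So $\beta\le\Lambda+1$ throughout, there are at most $\log_2(\Lambda+1)$ rejections, and $\bz_{N+1}$ is defined. Lemma~\ref{lem:key} applies to each of the accepted steps $0,\dots,N$.

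Suppose that the loop continues from $\bz_{N+1}$. Then (ii) implies
\begin{equation}\label{floor}
\delta_j>K\Delta^3,\qquad0\le j\le N .
\end{equation}
Let $S_j:=\sum_{i=j}^N\delta_i^2$, with $S_{N+1}:=0$. Use the acceptance test, then \eqref{key3} with $\bz'=\bz_{j+1}$ and $\bw=\bz_{N+1}$, and then \eqref{floor}. For $0\le j\le N$ this gives
\[
S_{j+1}\le\Psi(\bz_{j+1})-\Psi(\bz_{N+1})
\le c_1\Big(\delta_j^2+\Delta^6+\Delta^3\sum_{i=j+1}^N\delta_i\Big)
\le2c_1\delta_j^2+\frac{c_1}{K}S_{j+1}.
\]
Since $K\ge2c_1$, we get $S_{j+1}\le4c_1\delta_j^2=4c_1(S_j-S_{j+1})$. Hence $S_{j+1}\le\rho^2S_j$ and $S_0\le(1+4c_1)\delta_0^2$. Consequently,
\begin{equation}\label{linear}
\delta_j\le c_2\rho^{\,j}e,\qquad0\le j\le N .
\end{equation}
Summing \eqref{linear} shows that $\bz_{N+1}\in\cR_{Re}$, which completes the induction.

Whenever the loop continues from $\bz_{N+1}$, \eqref{floor} and \eqref{linear} give $e^3<c_2\rho^Ne$. Hence $N\le c\ln(1/e)$. Counting the rejections and the last step, \eqref{exit} is met within $c\ln(1/e)$ trials. Finally, increase $\bar K$ to at least this constant $c$, so that the limit $K\ln(1/e)$ does not interrupt the loop.
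\end{proof}

\begin{remark}\label{rem:cond}
In the classical case the subproblem is also well conditioned in the usual sense. Suppose that $f,\bh\in\mathcal C^2$ and that $\nabla^2\cL_0(\bx^*,\bl^*)$ is positive definite on the null space of $\nabla\bh(\bx^*)$. We have
\[
\nabla^2\Psi(\bz)=\nabla^2\cL_0(\bz,\bpi(\bz))+2p\nabla\bh(\bz)\T\nabla\bh(\bz),
\]
and $\|\bpi(\bz)-\bl\|\le c\tau$ on $\cR_{\tau\Delta}$. For small $\tau$ and $\varepsilon_0$, the first term plus half of the second is therefore uniformly positive definite. By \eqref{jac}, it follows that $c^{-1}\bQ\preceq\nabla^2\Psi\preceq c\,\bQ$ on $\cR_{\tau\Delta}$.
\end{remark}

\subsection{Local Convergence of Phase Two}
Suppose that a call to CLS reaches step 4, and let $(\bx^+,\bl^+,\bmu^+)$ be its output. For any input, \eqref{exit} and \eqref{mult} give
\begin{equation}\label{success}
E_1(\bx^+,\bl^+,\bmu^+)\le K^5e^3\le e^2,\qquad
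\|(\bx^+,\bl^+)-(\bx,\bl)\|\le(K^2+\sqrt\ell\,)\,e .
\end{equation}

\begin{corollary}\label{cor:capture}
There is an $\varepsilon_1>0$ with the following property. If CLS is called in Algorithm~\ref{alg:npasa} with $q\ge\bar K$, $\|(\bx_k,\bl_k)-(\bx^*,\bl^*)\|\le\varepsilon_1$, and $e_k\le\varepsilon_1$, then phase one is never entered again.
\end{corollary}

\begin{proof}
Choose $\varepsilon_1\le\min\{\theta,\bar K^{-5}\}$ such that
\[
\varepsilon_1+(1+\sqrt\ell\,)\sum_{i\ge0}(\theta^i\varepsilon_1)^{3/5}\le\varepsilon_0 .
\]
Consider a call that satisfies \eqref{input} and has $e\le\varepsilon_1$. Then $K\ge\bar K$, so Theorem~\ref{thm:inner} and \eqref{success} apply. The output has error at most $e^2\le\theta e$ and is accepted. The pair $(\bx,\bl)$ moves by at most $(1+\sqrt\ell\,)e^{3/5}$. By induction and the choice of $\varepsilon_1$, every later call also satisfies \eqref{input} and has $e\le\varepsilon_1$.
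\end{proof}

\section{Convergence Analysis of NPASA}\label{sec:main}
We now combine the two phases. The multiplier step has so far played no role. Its purpose, like that of the multiplier correction in \cite{WWH}, is to transfer the Q-order from $E_1$ to the primal error.

\begin{theorem}[Cubic Local Convergence Theorem]\label{thm:main}
Suppose that $\nabla f$ and $\nabla\bh$ are locally Lipschitz and that Algorithm~\ref{alg:npasa} generates an infinite sequence. Assume the following.
\begin{itemize}
\item[\emph{(H)}] Along some subsequence, $e_k\to0$ and $(\bx_k,\bl_k)$ converges to a pair $(\bx^*,\bl^*)\in\cK$ that satisfies \emph{(\textbf{EB})} and \emph{(\textbf{LM})}.
\end{itemize}
Then the whole sequence $(\bx_k,\bl_k)$ converges to $(\bx^*,\bl^*)$. There are an integer $M$ and a constant $c$ such that, for all $k\ge M$, iterate $k+1$ is generated in phase two and
\begin{align}
\|\bx_{k+1}-\bx^*\|&\le c\,\|\bx_k-\bx^*\|^3,\label{main1}\\
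E_1(\bx_{k+1},\bl_{k+1},\bmu_{k+1})&\le c\,E_1(\bx_k,\bl_k,\bmu_k)^3 .\label{main2}
\end{align}
As $\varepsilon\to0$, an iterate with $e_k\le\varepsilon$ is reached within $\log_3\ln(1/\varepsilon)+O(1)$ iterations after iteration $M$. Together these iterations use $O(\ln(1/\varepsilon))$ projections and evaluations of $(f,\bh,\nabla f,\nabla\bh)$, and each solves one quadratic program \eqref{mult}.
\end{theorem}

\begin{proof}
Every iterate with $k\ge1$ is passed to CLS. If phase one were entered infinitely often, then $q$ would tend to infinity. By (H), some call would then satisfy the hypotheses of Corollary~\ref{cor:capture}, which is a contradiction. So for all large $k$ the parameter $q$ is constant and the output of CLS is accepted.

A call that returns its input is not accepted, since $\theta<1$. Hence all these calls reach step 4. By \eqref{success} and $K\le q$,
\begin{equation}\label{tail}
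e_{k+1}\le\min\{\theta e_k,\ e_k^2,\ q^5e_k^3\},\qquad
\|(\bx_{k+1},\bl_{k+1})-(\bx_k,\bl_k)\|\le(q^2+\sqrt\ell\,)e_k .
\end{equation}
This proves \eqref{main2} and shows that $(\bx_k,\bl_k)$ converges. By (H) its limit is $(\bx^*,\bl^*)$. Summing the second bound gives a constant $c_3$ such that, for large $k$,
\begin{equation}\label{upperdist}
\|(\bx_k,\bl_k)-(\bx^*,\bl^*)\|\le c_3e_k .
\end{equation}

Next we show that $e_{k+1}\le c\|\bx_{k+1}-\bx^*\|$ for large $k$. Let $(\bz,\bnu,\bet)$ be the triple that passes \eqref{exit} in iteration $k$, so that $\bz=\bx_{k+1}$. By \eqref{tail} and \eqref{upperdist}, $\|\bz-\bx^*\|=o(e_k)$. Hence, for large $k$,
\begin{equation}\label{activeset}
\{i:r_i(\bz)\ge-e_k\}=\cA(\bx^*).
\end{equation}
Let $\vartheta:=c_3e_{k+1}/e_k$, which is at most one for large $k$. Since $\|\bl_{k+1}-\bnu\|_\infty\le e_k$, \eqref{upperdist} gives $\|\bl^*-\bnu\|_\infty\le(1+\vartheta)e_k$. Choose $\bmu^*$ so that $(\bx^*,\bl^*,\bmu^*)$ is a KKT point. Then
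\[
(1-\vartheta)(\bl^*,\bmu^*)+\vartheta(\bnu,\bet)
\]
is feasible in \eqref{mult}, by \eqref{activeset} and because $(1-\vartheta)(1+\vartheta)\le1$. As $\nabla\cL$ is affine in the multipliers, the solution of \eqref{mult} satisfies
\[
\|\nabla\cL(\bz,\bl',\bmu')\|\le\|\nabla\cL(\bz,\bl^*,\bmu^*)\|+\vartheta E_1(\bz,\bnu,\bet)
\le c\|\bz-\bx^*\|+c_3q^5e_k^2e_{k+1}.
\]
We also have $\|\bh(\bz)\|\le c\|\bz-\bx^*\|$. By \eqref{activeset}, $\|\min\{-\br(\bz),\bmu'\}\|\le\|\br_{\cA(\bx^*)}(\bz)\|\le c\|\bz-\bx^*\|$. Therefore
\[
e_{k+1}\le E_1(\bz,\bl',\bmu')\le c\|\bx_{k+1}-\bx^*\|+c_3q^5e_k^2e_{k+1}.
\]
The last term is at most $e_{k+1}/2$ for large $k$, which proves the claim. Applying the claim at index $k$, together with \eqref{upperdist} and \eqref{main2}, we obtain
\[
\|\bx_{k+1}-\bx^*\|\le c_3e_{k+1}\le ce_k^3\le c\|\bx_k-\bx^*\|^3 .
\]
This is \eqref{main1}.

Take $M$ so large that all these bounds hold for $k\ge M$ and $q^{5/2}e_M\le1/3$. Since $q^{5/2}e_{k+1}\le(q^{5/2}e_k)^3$, the bound on the number of iterations follows. Iteration $k$ uses at most $c\ln(1/e_k)$ projections and evaluations, by the limit in step 3. By \eqref{tail}, $\ln(1/e_k)$ at least doubles at each iteration. Its sum over the indices $k\ge M$ with $e_k>\varepsilon$ is therefore at most $2\ln(1/\varepsilon)$.
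\end{proof}

By Lemma~\ref{lem:suff}(a), assumption (H) holds if one limit point of $(\bx_k,\bl_k,\bmu_k)$ satisfies (\textbf{SOSC}). The following version makes no assumption on the dual iterates.

\begin{corollary}\label{cor:source}
Suppose that $\Omega$ is compact and that Algorithm~\ref{alg:npasa} generates an infinite sequence. Suppose that every limit point of $\{\bx_k\}$ satisfies \emph{(\textbf{MFCQ})}, and satisfies \emph{(\textbf{SOSC})} with each of its KKT multipliers. Then the conclusions of Theorem~\ref{thm:main} hold. In particular, they hold under the hypotheses of \cite[Theorem~5.1]{DHlocal}.
\end{corollary}

\begin{proof}
If phase one is entered infinitely often, then $E_{m,1}\to0$ along its iterates. Otherwise $e_k\to0$ by the branching test. In both cases there is a subsequence along which $E_{m,1}\to0$ and $\bx_k\to\bx^*$. Along it, $\mu_{ki}\to0$ for $i\notin\cA(\bx^*)$, and $e_k\to0$ because $\bx^*$ is feasible.

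The multipliers are bounded along this subsequence. Otherwise a limit point of $(\bl_k,\bmu_k)/\|(\bl_k,\bmu_k)\|$ would contradict (\textbf{MFCQ}). So a further subsequence converges to a KKT point, and (H) follows from Lemma~\ref{lem:suff}(a).

Under the hypotheses of \cite{DHlocal}, every limit point is a KKT point satisfying (\textbf{LICQ}). This implies (\textbf{MFCQ}) and uniqueness of the multipliers. Each of the two second-order assumptions made there implies (\textbf{SOSC}).
\end{proof}

\section{Sharpness of the Order}\label{sec:sharp}
In this section, we consider any step that chooses a function $P$ and returns a stationary point of $f+P$, possibly subject to a linear equality constraint. Smooth penalty methods, multiplier methods, and linearly constrained Lagrangian methods take steps of this form. The choice may use complete knowledge of $\bh$ and all earlier evaluations of $f$ and its derivatives.

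Let $n=2$, $\Omega=[-1,1]^2$, $h(\bz)=z_2-z_1^2$, and $f_0(\bz)=z_1^2/2$, so that the solution is $\bo$. Fix a smooth function $\chi$ that equals one for $\|\bz\|\le1/2$ and zero for $\|\bz\|\ge1$. For $d\in(0,1]$, put $s:=\sigma d$ and
\[
f_\pm(\bz):=f_0(\bz)\mp s\chi(\bz/d)z_1,\qquad f_1(\bz):=f_0(\bz)-s\chi(\bz/d)h(\bz).
\]
The first and second derivatives of the added terms are $O(\sigma)$, uniformly in $d$. Fix $\sigma\in(0,1/4)$ so small that their norms are at most $1/10$ and that each function $t\mapsto f_j(t,t^2)$ has second derivative at least $1/2$. The four problems then have the unique solutions
\[
\bx_0^*=\bx_1^*=\bo,\qquad\bx_\pm^*=(\pm s,s^2).
\]
At each solution no inequality is active and the Hessian of the Lagrangian is $\operatorname{diag}(1,0)$. So the regularity assumptions of \cite{DHlocal} hold, uniformly in $d$.

The four objectives agree for $\|\bz\|\ge d$. If the best point evaluated so far has distance $d$ from $\bo$, then its error is between $d/2$ and $3d/2$ in each problem. A deterministic method must then choose the same $P$ and the same linear constraint for all four.

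\begin{theorem}\label{thm:sharp}
There are $c,d_0>0$ such that the following holds for $0<d\le d_0$. Let $\by_j$, $j\in\{0,1,+,-\}$, be the points returned for the four problems, and let $\epsilon:=\max_j\|\by_j-\bx_j^*\|$.
\begin{enumerate}
\item[(a)] If the points $\by_j$ lie on one line, then $\epsilon\ge cd^2$.
\item[(b)] Suppose that the points $\by_j$ lie in a convex set $\mathcal D$, that $P\in\mathcal C^2$ near $\mathcal D$, and that $\nabla(f_j+P)(\by_j)=\bo$ for each $j$. If $\bQ\preceq\nabla^2(f_0+P)\preceq\kappa\bQ$ on $\mathcal D$ for some positive definite matrix $\bQ$, then $\epsilon\ge cd^3/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bv_\pm:=\by_\pm-\by_0=(\pm s,s^2)+O(\epsilon)$. Then
\begin{equation}\label{det}
\det[\bv_+,\bv_-]=2s^3+O(s\epsilon+\epsilon^2).
\end{equation}
In case (a) the determinant vanishes, and so $\epsilon\ge cs^2$.

In case (b) we may assume $\epsilon\le s^3$, because $\kappa\ge1$. For small $d$, all the points $\by_j$ then have norm less than $d/2$. With $F:=f_0+P$, their stationarity conditions become
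\[
\nabla F(\by_0)=\bo,\qquad\nabla F(\by_\pm)=(\pm s,0),\qquad\nabla F(\by_1)=s\nabla h(\by_1).
\]
The lower bound on $\nabla^2F$ gives $\|\bv_\pm\|_Q^2\le\nabla F(\by_\pm)\bv_\pm=O(s^2)$. By \eqref{det} and Cramer's rule, $\bm u:=(0,1)\T$ is a linear combination of $\bv_+$ and $\bv_-$ with coefficients $O(s^{-2})$. Hence $\|\bm u\|_Q=O(1/s)$.

Let $\bv:=\by_1-\by_0$, so that $\|\bv\|\le2\epsilon$. Let $\bm B$ be the mean of $\nabla^2F$ over the segment from $\by_0$ to $\by_1$. Then $\bm B\bv=s\nabla h(\by_1)\T$. In particular, $\bm u\T\bm B\bv=s$ and $\bv\T\bm B\bv=O(s\epsilon)$. The Cauchy--Schwarz inequality and $\bm B\preceq\kappa\bQ$ give
\[
s^2\le(\bm u\T\bm B\bm u)(\bv\T\bm B\bv)=O(\kappa s^{-2}\cdot s\epsilon).
\]
Thus $\epsilon\ge cs^3/\kappa$. Since $s=\sigma d$, both claims follow.
\end{proof}

Hence a bound on the new error that is uniform over these problems has order at most two if a linearized constraint is imposed. It has order at most three if the preconditioned subproblems have bounded condition number. Order $3+t$ requires a condition number that grows at least like $d^{-t}$. In this sense, and in view of Remark~\ref{rem:cond}, the order in Theorem~\ref{thm:main} is the best possible.

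\section{Conclusion}
We have shown that a change of local step makes NPASA cubically convergent in both the primal error and the error estimator. The penalty grows like the inverse square of the error, yet the subproblems remain uniformly easy in the norm already used by the constraint step. The result covers dependent constraints, nonisolated solutions, and data without second derivatives. It does not cover solutions at which the multiplier giving positive curvature must depend on the direction, the setting of \cite{Ani}. We have also assumed that the projections are computed exactly. The effect of inexact projections and the practical performance of CLS remain to be studied.

\appendix
\section{Sufficient Conditions for the Regularity Assumptions}\label{app}
Here we prove Lemma~\ref{lem:suff}. We use Hoffman's bound \cite{Hof}: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of the system.

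\begin{proof}[Proof of Lemma~\ref{lem:suff}(a)]
Let $\mathcal M:=\{\bl:(\bx^*,\bl)\in\cK\}$ and $\bm H:=\nabla^2\cL_0(\bx^*,\bl^*)$. We first show that
\begin{equation}\label{strongeb}
\|\bx-\bx^*\|+\operatorname{dist}(\bl,\mathcal M)\le ce,\qquad e:=E_1(\bx,\bl,\bmu),
\end{equation}
for $(\bx,\bl)$ near $(\bx^*,\bl^*)$, $\bx\in\Omega$, and all $\bmu\ge\bo$. It suffices to treat small $e$.

Let $\mathcal I:=\{i:\mu_i>-r_i(\bx)\}$. Then $\mu_i\le e$ for $i\notin\mathcal I$, and $|r_i(\bx)|\le e$ for $i\in\mathcal I$. In particular, $\mathcal I\subseteq\cA(\bx^*)$. Set $\mu_i$ to zero for $i\notin\mathcal I$, and use Hoffman's bound to move $\bx$ by at most $ce$ to a point of $\Omega$ where $\br_{\mathcal I}=\bo$. The new triple has $E_1\le ce$. So we may assume that $\bmu\T\br(\bx)=\bmu\T\br(\bx^*)=0$.

Put $\by:=\bx-\bx^*$ and $t:=\|\by\|$. Then $\bmu\T\bA\by=0$, and hence $|\nabla\cL_0(\bx,\bl)\by|\le et$. Also $\|\nabla\cL(\bx^*,\bl,\bmu)\|\le e+ct$. Hoffman's bound for the system defining the KKT multipliers at $\bx^*$ gives $\hat\bl\in\mathcal M$ with $\|\bl-\hat\bl\|\le c(e+t)$. It remains to prove $t\le ce$.

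If this fails, there is a sequence with $(\bx,\bl)\to(\bx^*,\bl^*)$, $e=o(t)$, and $\by/t\to\bw$. From $\|\bh(\bx)\|\le e$ we get $\nabla\bh(\bx^*)\by=o(t)$. In the limit, $\nabla\bh(\bx^*)\bw=\bo$, $\nabla\cL_0(\bx^*,\bl^*)\bw=0$, and $\bA_{\cA(\bx^*)}\bw\le\bo$. So $\bw$ is a critical unit vector. By \eqref{vi},
\[
0\le\nabla\cL_0(\bx^*,\hat\bl)\by
=\nabla\cL_0(\bx,\bl)\by-\by\T\bm H\by+(\hat\bl-\bl)\T\nabla\bh(\bx^*)\by+o(t^2)
=-\by\T\bm H\by+o(t^2).
\]
This contradicts (\textbf{SOSC}). Thus \eqref{strongeb} holds, and with it (\textbf{EB}).

By \eqref{strongeb}, every $(\hat\bx,\hat\bl)\in\cK$ near $(\bx^*,\bl^*)$ has $\hat\bx=\bx^*$. If (\textbf{LM}) fails, there are therefore $\hat\bl_j\to\bl^*$ in $\mathcal M$ and points $\bx^*+\by_j\in\Omega$, with $0<t_j:=\|\by_j\|\to0$, such that
\[
\nabla\cL_0(\bx^*,\hat\bl_j)\by_j+j\,t_j\|\bh(\bx^*+\by_j)\|+\tfrac12\by_j\T\bm H\by_j\le o(t_j^2).
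\]
The first two terms are nonnegative, so each is $O(t_j^2)$. Any limit point $\bw$ of $\by_j/t_j$ is then critical and satisfies $\bw\T\bm H\bw\le0$. This again contradicts (\textbf{SOSC}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suff}(b)]
Let $\cA:=\cA(\bx^*)$. The map $\bx\mapsto(\bh(\bx),\bA_{\cA}\bx)$ has a surjective derivative at $\bx^*$. By the implicit function theorem, each $\bx\in\Omega$ near $\bx^*$ admits a point $\bx'$ with
\[
\bh(\bx')=\bo,\qquad\bA_{\cA}\bx'=\bA_{\cA}\bx,\qquad\|\bx'-\bx\|\le c\|\bh(\bx)\| .
\]
This point is feasible and near $\bx^*$, so $f(\bx')\ge f(\bx^*)$.

Let $(\hat\bx,\hat\bl,\hat\bmu)$ be a KKT point with $(\hat\bx,\hat\bl)$ near $(\bx^*,\bl^*)$. Then $\hat\bmu$ vanishes outside $\cA$. The gradient of $\cL(\cdot,\hat\bl,\hat\bmu)$ vanishes at $\hat\bx$ and has a uniform Lipschitz constant. Hence
\[
\cL_0(\bx,\hat\bl)-f(\bx')=\cL(\bx,\hat\bl,\hat\bmu)-\cL(\bx',\hat\bl,\hat\bmu)
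\ge-c\|\bh(\bx)\|\big(\|\bx-\hat\bx\|+\|\bh(\bx)\|\big).
\]
Since $\|\bh(\bx)\|\le c\|\bx-\hat\bx\|$ and $f(\bx')\ge f(\bx^*)=f(\hat\bx)$, this is (\textbf{LM}).
\end{proof}

\end{document}
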